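# The Minimax Threshold for Variable Selection in Sparse Additive Models with Measurement Errors and Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the nonzero components of an additive model must be in order to be selected, when the covariates are seen through surrogates and the error law is learned from an external validation sample. We assume a bounded regression function in a known Sobolev ball of integer order $r$, bounded conditional noise variance, and a restricted eigenvalue condition on the surrogates. The threshold is determined up to constants, as a function of the two sample sizes, the dimension, the error probability and a general ill-posedness profile. The known bound on the number of nonzero components may be constant or, for $r\ge2$, grow at a specified polynomial rate. One procedure attains the threshold without knowing the profile. A conservative version controls false selections with no identification condition. For $r\ge2$ and bounded sparsity, we also obtain the sharp dependence on a known bound for the size of the errors.

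**Keywords:** additive models, component selection, measurement errors, minimax threshold, ill-posed problems, validation data

## 1. INTRODUCTION

Let a response $Y$ depend on $X=(X^1,\dots,X^p)$ through the additive model

$$Y=f(X)+\varepsilon,\qquad f(x)=\mu+\sum_{s=1}^p f_s(x^s).\tag{1}$$

The primary sample contains $n$ copies of $(Y,W)$, where $W$ is a surrogate for $X$. An independent validation sample contains $m$ copies of $(X,W)$. No equation linking $W$ to $X$ is given. The goal is to recover $S_0=\{s:f_s\neq0\}$.

Yin and Liu proposed a two-stage group Lasso for this problem. For fixed $p$, fixed $f$, $m\asymp n$ and very smooth conditional expectations, their Theorem 3.2 states the estimation rate $n^{-r/(2r+1)}$. Their Theorem 3.3 states that the zero components are removed, and they conclude that $S_0$ is recovered. That conclusion needs a further condition. If $X$ and $W$ are independent and uniform, their seven assumptions hold with the cosine basis. Yet, with independent noise, $\sin(2\pi x^1)$ and $\sin(2\pi x^2)$ give the same law for both samples. A correct theorem must therefore measure how informative $W$ is.

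Without measurement errors, selection was studied by Huang, Horowitz and Wei (2010). Wahl (2014) and Butucea and Stepanova (2015) related it to nonparametric testing rates, and Kotekal and Gao (2023) treated detection. For bounded sparsity, Wahl obtained the threshold $(\sqrt{\log p}/n)^{2r/(4r+1)}+\sqrt{\log p/n}$ under side conditions. With measurement errors, Du, Zou and Wang (2011) and Han and Park (2018) considered estimation, while Chesher (1991) and Evdokimov and Zeleneev (2024) used small-error approximations.

The closest results for inverse problems concern a single test. At ill-posedness degree $a$, the rate $n^{-2r/(4r+4a+1)}$ was obtained by Ingster, Sapatinas and Suslina (2012) for a known operator. Breunig and Chen (2020) obtained it for instrumental regression in fixed dimension, with $(Y,X,W)$ observed jointly. Marteau and Sapatinas (2015) allowed noisy singular values but known singular functions. We know of no earlier selection threshold for model (1) with validation data.

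We prove matching nonasymptotic bounds for this threshold under Assumptions 1–4 and the sparsity condition (12) below. At degree $a$ and error probability $\alpha$, with $\ell=\log(p/\alpha)$ and $N=\min(n,m)\ge\ell$, it is

$$\rho\asymp\Big(\frac{\sqrt\ell}{N}\Big)^{\frac{2r}{4r+4a+1}}+\Big(\frac{\ell}{N}\Big)^{\frac{r}{2r+2a}}.\tag{2}$$

Thus $p$ may be nearly exponential in $N$, the ratio $m/n$ is arbitrary, and the components may lie below the best possible estimation error. Neither smoothness of the error law nor knowledge of $a$ is required.

Several ideas are borrowed. The robust mean is the median-of-means method of Lugosi and Mendelson (2019a, b). Using validation data only for a correction is the difference estimator of survey sampling; see Angelopoulos et al. (2023). Regularization under conditional stability follows Cheng and Yamamoto (2000), and Lemma 2 is an analogue of the sampling inequalities of Narcowich, Ward and Wendland (2005). We count competing models by their overlap with the true one, as in Wainwright (2009) and Wahl (2014). The lower bound uses the mixture method of Ingster and Suslina (2003).

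Section 2 constructs the selectors and Section 3 states the results. Section 4 concerns computation, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. VARIABLE SELECTION VIA CORRECTED QUADRATIC STATISTICS

Let $X,W\in[0,1]^p$, and centre the components by $\int_0^1f_s=0$, which does not affect $S_0$. Let $n\ge1$ and $m\ge0$. The procedure uses an integer $r\ge1$, a sparsity bound $2\le p_0\le p$, a constant $K\ge1$, a level $0<\alpha\le1/8$ and an error size $0<\sigma\le1$. The value $\sigma=1$ places no restriction on the size of the errors. **Whenever $\sigma<1$, we require $r\ge2$ and $p_0\le K$.**

The letter $S$ always denotes a subset of $\{1,\dots,p\}$ with $|S|\le2p_0$. Let $\mathcal H_S$ consist of the functions $g=g_0+\sum_{s\in S}g_s(x^s)$ with $g_0\in\mathbb R$, $g_s\in H^r[0,1]$ and $\int g_s=0$. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm or the Euclidean norm, and set

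$$\|g\|_H^2=\|g\|^2+\sum_s\|g_s^{(r)}\|^2,\qquad \|g\|_{(t)}^2=\|g\|^2+t^{-2r}\|g\|_H^2 .$$

Put $g_U=\sum_{s\in U}g_s$ and $\mathcal F_S=\{g\in\mathcal H_S:\|g\|_H\le K,\ \|g\|_\infty\le K\}$.

A *resolution* is a number $k\in\{1,2,4,\dots\}$. It divides $[0,1]$ into $k$ equal cells. Let $Q=Q_{S,k}$ be a Lebesgue-orthonormal basis of the additive functions of $(w^s)_{s\in S}$ whose components are constant on these cells. It has at most $2p_0k$ entries. Let $\Pi_k$ be the projection onto its span, and define

$$A_{S,k}\,g=E\{Q(W)g(X)\}.\tag{3}$$

If $E(\varepsilon\mid W)=0$ and $S\supseteq S_0$, then $y:=E\{Q(W)Y\}=A_{S,k}f$.

Call $k$ *corrected* if $\sigma k^r>1$. Set $\ell=\log(p/\alpha)$ and, with $1/0=\infty$,

$$D(k)=\sqrt{\ell(k+\ell)},\qquad v_k=\begin{cases}1/n+\sigma^2/m,&k\text{ corrected},\\ 1/n,&\text{otherwise},\end{cases}\tag{4}$$

$$\gamma_k=M\{v_kD(k)(k^{2r}+p_0^2k^{r+1})\}^{1/2}.\tag{5}$$

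Here $M$, and $K_1,C_1$ below, are tuning constants. Call $k$ a *candidate* if $\gamma_k\le1$. Put $\eta=\eta_k=\gamma_k$ if $k$ is corrected, and $\eta=1$ otherwise.

Split each sample into three equal parts. When a part is divided into $B$ equal blocks, with leftovers discarded, let $\mathbb P_b$ and $\mathbb V_b$ denote averages over its $b$th primary and validation blocks. Define

$$y_b=\mathbb P_b\{Q(W)Y\},\qquad A_bg=\mathbb P_b\{Q(W)g(W)\}+\mathbb V_b[Q(W)\{g(X)-g(W)\}],\tag{6}$$

omitting the last term if $k$ is not corrected.

For an odd number of points $z_b$ in a Hilbert space, let $\operatorname{Med}(z_b)$ be the minimizer of least norm of the continuous, convex and coercive function

$$F(z)=\sup_{\|u\|\le1}\big|\operatorname{median}_b\langle z_b-z,u\rangle\big|.$$

**First stage.** For each $S$ and each candidate $k$, divide the first part into $B$ blocks, where $B$ is the least odd integer $\ge512p_0D(k)$. Let $\check y=\operatorname{Med}(y_b)$. Let $\check A$ and $\hat A$ be $\operatorname{Med}(A_b)$ in the Hilbert–Schmidt norm, with $\mathcal H_S$ normed by $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(k)}$ respectively. *Accept* $k$ if

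$$\|g\|_{(k)}\le K_1\mathcal N(g)\ \text{ for all }g\in\mathcal H_S,\qquad \mathcal N(g)^2=\eta^{-2}\|\hat Ag\|^2+k^{-2r}\|g\|_H^2 .\tag{7}$$

Let $\hat k_S$ be the largest accepted resolution. At $k=\hat k_S$, let $\tilde f=\tilde f_S$ be the minimizer of $\|\check y-\check Ag\|$ over $\mathcal F_S$ with least $\|\cdot\|_H$ norm. Define the linear map

$$\hat Rz=\arg\min_{g\in\mathcal H_S}\{\eta^{-2}\|z-\hat Ag\|^2+k^{-2r}\|g\|_H^2\}.$$

**Second stage.** Let $U\subseteq S$ and $\max(1,|U|)\le j\le2p_0$. Let $B$ now be the least odd integer $\ge512j\ell$. From the $B$ blocks of the second part, at $k=\hat k_S$, form

$$Z_b=\big[\hat R(y_b-A_b\tilde f+\hat A\tilde f)\big]_U\in L_2 .\tag{8}$$

Form $Z_b'$ in the same way from the third part. With $P_{\mathcal L}$ the projection onto $\mathcal L=\operatorname{span}(Z_1,\dots,Z_B)$, and $\operatorname{Med}$ computed in $\mathcal L$, put

$$T(S,U,j)=\operatorname{median}_b\big\langle Z_b,\ \operatorname{Med}(P_{\mathcal L}Z'_1,\dots,P_{\mathcal L}Z'_B)\big\rangle .\tag{9}$$

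This estimates $\|f_U\|^2$. If no resolution is accepted, set $\hat k_S=1$, $\tilde f_S=0$ and $T=0$.

**Selection.** For distinct sets $U,V$ of size at most $p_0$, define

$$\operatorname{sc}(U,V)=T(U\cup V,\,U\setminus V,\,|U\triangle V|)-3C_1|U\setminus V|\,\hat k_{U\cup V}^{-2r}.$$

Say that $U$ beats $V$ if $\operatorname{sc}(U,V)>\operatorname{sc}(V,U)$. Our selector $\hat S$ is the set that beats all the others, and is empty if there is no such set.

The conservative selector $\hat S_c$ contains $s$ if there is a set $U\ni s$, with $|U|\le p_0$, such that $T(S,\{s\},p_0)>C_1p_0\hat k_S^{-2r}$ for every $S\supseteq U$.

## 3. THEORETICAL RESULTS

A *model* is a function $f$ together with a law of $(Y,X,W)$. Both samples are i.i.d. from the corresponding marginals of this law.

**Assumption 1.** $|S_0|\le p_0$, $f\in\mathcal F_{S_0}$, $E(\varepsilon\mid W)=0$ and $E(\varepsilon^2\mid W)\le K$.

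**Assumption 2.** $K^{-1}\|g\|^2\le Eg(W)^2\le K\|g\|^2$ for every square-integrable additive function $g$ of at most $2p_0$ coordinates.

**Assumption 3.** $E\{(X^s-W^s)^2\mid W\}\le\sigma^2$ for every $s$.

Assumption 2 holds if the marginal densities of $W$ of dimension at most $2p_0$ lie in $[1/K,K]$. Assumption 3 allows biased and dependent errors, and is vacuous for $\sigma=1$.

A *profile* is a nonincreasing sequence $\nu_k\in[0,1]$, indexed by resolutions, with $\nu_k=1$ for $k\le2/\sigma$.

**Assumption 4.** For every $S$, every resolution $k>2/\sigma$ with $\nu_k>0$, and every $g\in\mathcal H_S$,

$$\|g\|\le K\{\nu_k^{-1}\|A_{S,k}g\|+k^{-r}\|g\|_H\}.\tag{10}$$

For the *trivial profile* $\nu_k=1\{k\le2/\sigma\}$ this assumption is vacuous. In general $1/\nu_k$ plays the role of the sieve measure of ill-posedness of Blundell, Chen and Kristensen (2007). Indeed, (10) follows from the triangle inequality if each $g$ has an approximation $\bar g$ with

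$$\|g-\bar g\|\lesssim k^{-r}\|g\|_H,\qquad\|A_{S,k}\bar g\|\gtrsim\nu_k\|\bar g\|,\qquad\|A_{S,k}(g-\bar g)\|\lesssim\nu_k\|g-\bar g\|.$$

Define the threshold by

$$\rho=k_*^{-r},\qquad k_*=\max\{k:\ k^{2r}v_kD(k)\le\nu_k^2\},\tag{11}$$

where $k$ runs over resolutions and $k_*=1$ if the set is empty. The sparsity condition is

$$p_0\le K\rho^{-(r-1)/(2r)}.\tag{12}$$

It always holds when $p_0\le K$.

**Theorem 3.1.** *There are constants $K_1,M,C_1,C$, depending only on $r$ and $K$, with the following properties.*

*(a) Under Assumptions 1–3, $P(\hat S_c\subseteq S_0)\ge1-\alpha$.*

*(b) Suppose also that Assumption 4 and (12) hold for some profile. If $\min_{s\in S_0}\|f_s\|\ge C\rho$, then*

$$P(\hat S=S_0)\ge1-\alpha .$$

*(c) Under Assumptions 1–4 and (12), with probability at least $1-\alpha$,*

$$\{s:\|f_s\|\ge C\sqrt{p_0}\,\rho\}\subseteq\hat S_c\subseteq S_0 .$$

Part (a) is a uniform, finite-sample form of the conclusion of Yin and Liu's Theorem 3.3, valid even when $f$ is not identified. The selectors do not use the profile. The next theorem shows that (b) cannot be improved, even by a selector that knows it.

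**Theorem 3.2.** *There are $K_0,c>0$, depending only on $r$, such that the following holds for $K\ge K_0$ and every profile. For every selector $\tilde S$, some model satisfying Assumptions 1–4 has*

$$\min_{s\in S_0}\|f_s\|\ge c\rho\qquad\text{and}\qquad P(\tilde S\ne S_0)>\alpha .$$

*This model can be chosen with $W$ uniform, $|Y|=1$, $\max_s|X^s-W^s|\le\sigma$, and $Y$ independent of $W$ given $X$.*

The minimum over an empty set is $+\infty$. For comparison, the same arguments give the estimation rate. Let $\delta$ be defined as $\rho$ is in (11), with $k+\ell$ in place of $D(k)$.

**Theorem 3.3.** *Let $p_0\le K$ and $K\ge K_0$. An estimator $\hat f$ that does not use the profile satisfies $P(\|\hat f-f\|\le C\delta)\ge1-\alpha$ in every model obeying Assumptions 1–4. For every estimator, some such model has $P(\|\hat f-f\|\ge c\delta)>\alpha$. Here $c,C>0$ depend only on $r$ and $K$.*

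## 4. COMPUTATION

### 4.1. Algorithm

**Step 1.** From the first part of the data, compute $\hat k_S$, $\tilde f_S$ and $\hat R$ for every $S$.

**Step 2.** From the other two parts, compute the statistics (9).

**Step 3.** Compare the scores to obtain $\hat S$, or apply the thresholds to obtain $\hat S_c$.

The algorithm visits $p^{O(p_0)}$ sets. Its purpose is to attain the threshold, and we make no claim of computational efficiency.

### 4.2. Choice of the tuning parameters

The constants are fixed in Section 8.2, in the order $K_1$, $M$, $C_1$. The resolution is chosen by (7) before the second-stage data are used. Hence the second stage needs no union bound over resolutions, and adaptation to the profile costs no logarithmic factor.

## 5. EXAMPLES

The formulas below follow from (11) and $D(k)\asymp\sqrt{k\ell}+\ell$. They are minimax thresholds whenever $K\ge K_0$ and (12) holds.

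**Example 1 (errors of unrestricted size).** Let $\sigma=1$ and $N=\min(n,m)\ge\ell$. If $\nu_k=\min\{1,(2/k)^a\}$ with $a\ge0$, then $\rho$ is given by (2). If instead $\nu_k=\exp(-k^a)$ for $k>2$, with $a>0$, then $\rho\asymp\{\log(2N/\ell)\}^{-r/a}$.

The validation sample thus enters at the same nonparametric rate as the primary sample. In the model of Marteau and Sapatinas (2015), where the singular functions are known, operator noise contributes only a parametric term, up to logarithms, when $r\ge a$ in the polynomial case.

For the polynomial profile and fixed $p$ and $\alpha$,

$$\rho\asymp N^{-2r/(4r+4a+1)}\ll N^{-r/(2r+2a+1)}\asymp\delta .$$

The last exponent is the familiar one of Chen and Reiss (2011). When $m\asymp n$, the estimation rate stated by Yin and Liu holds over this class exactly when $a=0$. Even then, selection succeeds for components that are smaller by a power of $n$.

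**Example 2 (errors restricted only in size).** Let $\sigma<1$, $r\ge2$, $p_0\le K$ and $\ell\le n$, and take the trivial profile. With $\varphi(t)=(t\sqrt\ell)^{2r/(4r+1)}+\sqrt{t\ell}$,

$$\rho\asymp\varphi(1/n)+\sigma^r+\min\{\sigma,\ \varphi(\sigma^2/m)\}.$$

The error-free threshold $\varphi(1/n)$ is therefore retained if and only if

$$\sigma\lesssim\varphi(1/n),\qquad\text{or}\qquad\sigma^r\lesssim\varphi(1/n)\ \text{ and }\ m\gtrsim n\sigma^2 .$$

For fixed $p$ and $\alpha$ and sufficiently large $n$, validation data begin to improve selection at $m\asymp\sigma^{-1/(2r)}$. By Theorem 3.3, they begin to improve estimation only at the square of this size.

## 6. DISCUSSION

Theorems 3.1 and 3.2 determine, up to constants, the signal strength needed for selection with validation data. The procedure requires $r$, $K$, $p_0$ and $\sigma$. We have not determined the threshold beyond (12), or for $\sigma<1$ when $r=1$ or $p_0$ is unbounded. When $p_0$ grows, note that Assumption 1 bounds the norm of the whole function $f$.

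The lower bound uses the freedom of the model in two ways: $\varepsilon$ need not be independent of $X$, and the error in one covariate may depend on another surrogate. Independence assumptions could lead to smaller thresholds.

## 7. REFERENCES

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* 75.

Breunig, C. and Chen, X. (2020). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. arXiv:2006.09587.

Butucea, C. and Stepanova, N. (2015). Adaptive variable selection in nonparametric sparse additive models. arXiv:1508.06660.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

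Cheng, J. and Yamamoto, M. (2000). One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization. *Inverse Problems* 16.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78.

Du, L., Zou, C. and Wang, Z. (2011). Nonparametric regression function estimation for errors-in-variables models with validation data. *Statistica Sinica* 21.

Evdokimov, K. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Han, K. and Park, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *Ann. Statist.* 46.

Huang, J., Horowitz, J. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38.

Ingster, Yu., Sapatinas, T. and Suslina, I. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

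Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lugosi, G. and Mendelson, S. (2019a). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.

Lugosi, G. and Mendelson, S. (2019b). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175.

Marteau, C. and Sapatinas, T. (2015). Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. arXiv:1503.08562.

Narcowich, F., Ward, J. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55.

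Yin, Z. and Liu, F. Article on two-stage group Lasso selection in nonparametric additive models with measurement errors and validation data.

## 8. APPENDIX

Unless stated otherwise, $C$ denotes a constant depending only on $r$ and $K$, which may change between occurrences.

### 8.1. Preliminary results

For $h\in H^r[0,1]$ we use the standard inequalities

$$\|h^{(i)}\|\le C\|h\|^{1-i/r}\|h\|_H^{i/r}\quad(0\le i\le r),\qquad\|h\|_\infty^2\le\|h\|^2+2\|h\|\|h'\|$$

(Adams and Fournier 2003, Chapter 5). For $t\ge1$ they give

$$\|h\|_\infty^2\le Ct\|h\|_{(t)}^2,\qquad\|h'\|_\infty^2\le Ct^3\|h\|_{(t)}^2\ \text{ if }r\ge2.\tag{13}$$

Write $\|g'\|^2=\sum_s\|g_s'\|^2$. The Poincaré and Young inequalities give, for every $\zeta>0$,

$$\|g-\Pi_kg\|\le k^{-1}\|g'\|\le\zeta\|g\|+C_{r,\zeta}k^{-r}\|g\|_H .\tag{14}$$

Also,

$$E[\{g(X)-g(W)\}^2\mid W]\le C\sigma^2\qquad(g\in\mathcal F_S).\tag{15}$$

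For $\sigma=1$ this follows from $\|g\|_\infty\le K$. For $\sigma<1$ it follows from (13), Assumption 3 and $p_0\le K$.

**Lemma 1.** *Let $B$ be odd. Let $Z_1,\dots,Z_B,Z_1',\dots,Z_B'$ be i.i.d. in a separable Hilbert space, with mean $\theta$ and a covariance operator of norm at most $\lambda$ and trace at most $\tau$. Put $R=32(\sqrt\lambda+\sqrt{\tau/B})$.*

*(a) With probability at least $1-e^{-B/32}$, for every $u$, fewer than $B/4$ indices satisfy $|\langle Z_b-\theta,u\rangle|>R\|u\|$. On this event, $\|\operatorname{Med}(Z_b)-\theta\|\le2R$.*

*(b) With probability at least $1-3e^{-B/32}$, the statistic in (9) satisfies*

$$\big|T-\|\theta\|^2\big|\le\tfrac12\|\theta\|^2+C(\lambda+\sqrt{\lambda\tau/B}),$$

*where $C$ is absolute.*

*Proof.* (a) This is the argument of Lugosi and Mendelson. Assume $R>0$, let $\phi(x)=\min(1,|x|/R)$, and put

$$\Xi=\sup_{\|u\|\le1}B^{-1}\sum_b\phi(\langle Z_b-\theta,u\rangle).$$

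Each summand has mean at most $\sqrt\lambda/R$. Symmetrization and contraction give $E\Xi\le(\sqrt\lambda+4\sqrt{\tau/B})/R\le1/8$. The bounded differences inequality gives $P(\Xi\ge1/4)\le e^{-B/32}$. When $\Xi<1/4$, the counting statement holds and $F(\theta)\le R$. Finally, $\|z-\theta\|\le F(z)+F(\theta)$ for every $z$.

(b) Given the $Z_b$, the covariance of $P_{\mathcal L}Z'_b$ has norm at most $\lambda$ and trace at most $B\lambda$. By (a), outside an event of probability at most $e^{-B/32}$,

$$\operatorname{Med}(P_{\mathcal L}Z_b')=P_{\mathcal L}\theta+d,\qquad\|d\|\le128\sqrt\lambda .$$

Since $Z_b\in\mathcal L$,

$$\langle Z_b,P_{\mathcal L}\theta+d\rangle=\|\theta\|^2+\langle\theta,d\rangle+\langle Z_b-\theta,\theta\rangle+\langle Z_b-\theta,d\rangle .$$

Apply (a) to the scalars $\langle Z_b,\theta\rangle$ and to the vectors $Z_b$. The latter bound is uniform in $u$, so it applies to the random vector $d$. Outside two further events of probability at most $e^{-B/32}$ each, more than half of the indices satisfy both

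$$|\langle Z_b-\theta,\theta\rangle|\le64\sqrt\lambda\|\theta\|\quad\text{and}\quad|\langle Z_b-\theta,d\rangle|\le R\|d\|.$$

Thus $|T-\|\theta\|^2|\le192\sqrt\lambda\|\theta\|+128R\sqrt\lambda$, which implies the claim. ∎

Let $\bar A=EA_b$. For corrected $k$ this is $A_{S,k}$. Otherwise $\bar Ag=E\{Q(W)g(W)\}$.

**Lemma 2.** *Under Assumptions 2 and 3, if $k\le2/\sigma$, then $\|g\|\le C(\|\bar Ag\|+k^{-r}\|g\|_H)$ for all $g\in\mathcal H_S$.*

*Proof.* If $\sigma=1$, then $k\le2$ and the claim is trivial. Let $\sigma<1$, and let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator, which is bounded on $L_2$. We have $|g_s(x)-g_s(w)|\le|x-w|\,\mathcal Mg_s'(w)$. Conditioning on $W$ and using $p_0\le K$ gives

$$E\{g(X)-g(W)\}^2\le C\sigma^2\|g'\|^2 .$$

Write $\Pi_kg=u^TQ$, so that $\|u\|\le\|g\|$. Then $u^T\bar Ag$ equals

$$Eg(W)^2+E\{(\Pi_kg-g)(W)\,g(W)\}+E[\Pi_kg(W)\{g(X)-g(W)\}],$$

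with the last term absent if $k$ is not corrected. Consequently

$$\|g\|\|\bar Ag\|\ge K^{-1}\|g\|^2-C(k^{-1}+\sigma)\|g\|\|g'\|.$$

Use $\sigma\le2/k$ and (14) with $\zeta$ small. ∎

### 8.2. Proof of Theorem 3.1

**Step 1: block sizes.** For a candidate $k$, (5) gives $n\ge M^2p_0D(k)$. If $k$ is corrected, it also gives $m\ge M^2p_0D(k)/K$; for $\sigma<1$, use $\sigma^2k^{2r}>1\ge p_0/K$. Every block number used is at most $1026p_0D(k)$. So, for large $M$, primary blocks have at least $n/(6B)$ points. Validation blocks, when used, have at least $m/(6B)$ points.

**Step 2: first-stage errors.** The constants in this step do not depend on $M$ or $K_1$. Assumption 2 gives $EQQ^T\preceq KI$ and $E\|Q\|^2\le2Kp_0k$.

Suppose that $\kappa$ is a random element of a Hilbert space with $E(\|\kappa\|^2\mid W)\le\Lambda$. For every Hilbert–Schmidt operator $O$,

$$E\langle O,Q\otimes\kappa\rangle^2\le\Lambda E\|O^*Q\|^2\le K\Lambda\|O\|_{HS}^2,\qquad E\|Q\otimes\kappa\|_{HS}^2\le2K\Lambda p_0k.\tag{16}$$

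Set $\Lambda_t=p_0t$ if $\sigma=1$, and $\Lambda_t=t^3$ if $\sigma<1$. Norm $\mathcal H_S$ by $\|\cdot\|_{(t)}$. By (13), the functional $g\mapsto g(W)$ has squared norm at most $C\Lambda_t$. By (13) and Assumption 3, the squared norm of $g\mapsto g(X)-g(W)$ has conditional mean at most $C\sigma^2\Lambda_t$.

Apply (16) to the representers of these two functionals. It shows that the covariance of $A_b$ has norm at most $CBv_k\Lambda_t$ and trace at most $CBv_k\Lambda_tp_0k$. Since $E(Y^2\mid W)\le C$, the same bounds hold for $y_b$ with $t=1$.

Put $e_t^2=\eta^{-2}v_kp_0(k+\ell)\Lambda_t$. As $B\le Cp_0(k+\ell)$, Lemma 1(a) gives, for all $g\in\mathcal H_S$,

$$\|\check y-y\|\le C\eta e_1,\qquad\|(\check A-\bar A)g\|\le C\eta e_1\|g\|_H,\qquad\|(\hat A-\bar A)g\|\le C\eta e_k\|g\|_{(k)}.\tag{17}$$

Let $\mathcal E$ be the event that (17) holds for all $S$ and all candidates $k$. There are at most $p^{4p_0}$ sets $S$, and $D(k)\ge(\ell+\sqrt k)/2$. Hence

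$$P(\mathcal E^c)\le3p^{4p_0}\sum_ke^{-8p_0(\ell+\sqrt k)}\le\alpha/2 .$$

Since $\eta\ge\gamma_k$ and $k+\ell\le\sqrt{2k}\,D(k)$,

$$e_t^2\le\frac{\sqrt{2k}\,p_0\Lambda_t}{M^2(k^{2r}+p_0^2k^{r+1})}\le\frac{C}{M^2}\times\begin{cases}t\,k^{-r-1/2},&\sigma=1,\\ t^3k^{1/2-2r},&\sigma<1.\end{cases}$$

Recall that $r\ge2$ in the second case. In both cases, therefore,

$$e_k\le C/M,\qquad e_1e_k\le Ck^{-r}.\tag{18}$$

**Step 3: the chosen resolution.** Work on $\mathcal E$. Define $\bar{\mathcal N}$ as in (7), with $\bar A$ in place of $\hat A$. By (10) and Lemma 2, we can fix $K_1=K_1(r,K)$ so that, under Assumption 4,

$$\eta_k\le\nu_k\quad\Longrightarrow\quad\|g\|_{(k)}\le\tfrac12K_1\bar{\mathcal N}(g)\ \text{ for all }g.$$

By (17) and (18), we can next fix $M$ so large that $|\mathcal N(g)-\bar{\mathcal N}(g)|\le\|g\|_{(k)}/(2K_1)$. Under Assumption 4, every candidate with $\eta_k\le\nu_k$ is then accepted. Whether or not Assumption 4 holds, every accepted $k$ satisfies

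$$\|g\|_{(k)}\le2K_1\bar{\mathcal N}(g).\tag{19}$$

Now suppose that Assumption 4 and (12) hold. Let $M'$ be the least power of two that is at least $2MK$, and suppose that $k_*\ge M'$. By (11) and (12), $\gamma_{k_*}\le2MK\nu_{k_*}$. Since $\gamma_k/k$ is nondecreasing, the resolution $k=k_*/M'$ has $\gamma_k\le\nu_{k_*}\le\nu_k$. It is therefore a candidate. It also has $\eta_k\le\nu_k$, because $\nu_k=1$ when $k$ is not corrected. So it is accepted, and

$$\hat k_S^{-r}\le(M')^r\rho\quad\text{for every }S.\tag{20}$$

If $k_*<M'$, then (20) is trivial.

**Step 4: bias.** This step and the next use only Assumptions 1–3. Let $S\supseteq S_0$, and suppose that $k=\hat k_S$ was accepted. We have

$$\|y-\bar Af\|\le C\eta k^{-r}.\tag{21}$$

Indeed, the left side vanishes for corrected $k$. Otherwise it is at most $C\sigma$ by (15), while $\eta=1$ and $\sigma\le k^{-r}$.

The definition of $\tilde f$ gives $\|\check A(\tilde f-f)\|\le2\|\check y-\check Af\|$. By (17), (21) and $\|\tilde f-f\|_H\le2K$, it follows that $\|\bar A(\tilde f-f)\|\le C\eta(e_1+k^{-r})$. Thus (19) yields

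$$\|\tilde f-f\|_{(k)}\le C(e_1+k^{-r}).\tag{22}$$

In the inner product of $\mathcal N$, the normal equations for $\hat R$ give

$$\langle\hat Rz,h\rangle_{\mathcal N}=\eta^{-2}\langle z,\hat Ah\rangle,\qquad\langle g-\hat R\hat Ag,h\rangle_{\mathcal N}=k^{-2r}\langle g,h\rangle_H .$$

Take $h=\hat Rz$ in the first identity and $h=g-\hat R\hat Ag$ in the second. With (7), we obtain

$$\|\hat Rz\|_{(k)}\le K_1\eta^{-1}\|z\|,\qquad\|g-\hat R\hat Ag\|_{(k)}\le K_1k^{-r}\|g\|_H .\tag{23}$$

Given the first part of the data, the variables $Z_b,Z_b'$ are i.i.d. with mean

$$\theta=\big[\hat R\hat Af+\hat R(y-\bar Af)+\hat R(\bar A-\hat A)(f-\tilde f)\big]_U .$$

The last term contains the product of the operator error and the error of $\tilde f$. Combining (17), (18) and (21)–(23) gives

$$\|\theta-f_U\|\le C\{k^{-r}+e_k(e_1+k^{-r})\}\le Ck^{-r}.\tag{24}$$

**Step 5: fluctuations.** Continue to condition on the first part. The vector $y_b-A_b\tilde f$ is a primary average of $Q(W)\{Y-\tilde f(W)\}$. For corrected $k$, an independent validation average of $Q(W)\{\tilde f(X)-\tilde f(W)\}$ is subtracted. Since $\tilde f\in\mathcal F_S$, (15) and (16) bound the norm of its covariance by $CBv_k$.

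By (23), the covariance of its image under $\hat R$ has norm at most $\lambda=CBv_k/\eta^2$ in $(\mathcal H_S,\|\cdot\|_{(k)})$.

The map $g\mapsto g_U$ from this space to $L_2$ has norm at most one. Its squared Hilbert–Schmidt norm is $\sum_{s\in U}\int_0^1\|\kappa_{s,x}\|_{(k)}^2dx$, where $\kappa_{s,x}$ represents $g\mapsto g_s(x)$. By (13), this is at most $Cjk$. So Lemma 1(b) applies with $\tau=Cjk\lambda$. As $B\asymp j\ell$,

$$\lambda+\sqrt{\lambda\tau/B}\le Cjv_k(\ell+\sqrt{k\ell})/\eta^2\le Cjk^{-2r}.$$

Together with (24), this determines a constant $C_1\ge K^2$ such that

$$\tfrac14\|f_U\|^2-C_1j\hat k_S^{-2r}\le T(S,U,j)\le3\|f_U\|^2+C_1j\hat k_S^{-2r},\tag{25}$$

except with conditional probability at most $3(\alpha/p)^{16j}$. If no resolution was accepted, (25) holds because $T=0$, $\hat k_S=1$ and $\|f_U\|\le K$.

We need (25) for the two statistics comparing $S_0$ with each $V\ne S_0$. At most $p^j$ sets $V$ have $|V\triangle S_0|=j$. We also need it for $T(S,\{s\},p_0)$ with $S\supseteq S_0$ and $s\in S$. The total conditional probability of failure is at most

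$$6\sum_{j\ge1}p^j(\alpha/p)^{16j}+6p_0p^{4p_0}(\alpha/p)^{16p_0}\le\alpha/2 .$$

Hence $\mathcal E$ and all these inequalities hold together with probability at least $1-\alpha$. We finish on that event.

**Step 6: selection.** Let $s\notin S_0$, and let $U\ni s$ have size at most $p_0$. For $S=U\cup S_0$, (25) gives $T(S,\{s\},p_0)\le C_1p_0\hat k_S^{-2r}$. So $s\notin\hat S_c$, which proves (a).

If $\|f_s\|^2>8C_1p_0(M')^{2r}\rho^2$, then (20) and (25) show that $U=S_0$ places $s$ in $\hat S_c$. This proves (c).

Finally, suppose that $\min_{s\in S_0}\|f_s\|^2\ge24C_1(M')^{2r}\rho^2$. For $V\ne S_0$ with $|V|\le p_0$, put $j_1=|S_0\setminus V|$, $j_2=|V\setminus S_0|$ and $k=\hat k_{S_0\cup V}$. By (25) and (20),

$$\operatorname{sc}(S_0,V)-\operatorname{sc}(V,S_0)\ge\tfrac14\|f_{S_0\setminus V}\|^2+(j_2-5j_1)C_1k^{-2r}\ge(j_1+j_2)C_1k^{-2r}>0 .$$

Thus $S_0$ beats every other set, which proves (b). ∎

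### 8.3. Proof of Theorem 3.2

Here constants depend only on $r$. Put $k=k_*$ and $\nu=\nu_{2k}$. The inequality in (11) fails at $2k$, so

$$\nu^2\rho^2\le Cv_{2k}D(k).\tag{26}$$

**Step 1: the error law and the perturbations.** Let $P_i$ denote averaging over the cells of resolution $i$ on $[0,1]$. Summing over resolutions, define the Markov operator

$$G=\sum_{i\le k}(\nu_i-\nu_{2i})P_i+\nu I .$$

It either leaves a point fixed or redraws it uniformly in one of its cells. It preserves the uniform law. It moves no point by more than $\sigma$, because the weights vanish for $i\le1/\sigma$.

The operator $G$ commutes with every $P_j$, and its eigenvalue on the range of $P_j-P_{j/2}$ is $\nu_{\min(j,2k)}$. Therefore

$$\|P_jGh\|\ge\nu_j\|P_jh\|\quad\text{for every resolution }j.\tag{27}$$

Fix a smooth $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$. For $\omega\in\{-1,1\}^k$ and a small $c>0$, put

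$$h_\omega(x)=c\rho\sum_{i=1}^k\omega_i\psi(kx-i+1).$$

Then $\|h_\omega\|=c\rho$, $\|h_\omega\|_H\le Cc$ and $\|h_\omega\|_\infty\le Cc\rho$. Since $P_kh_\omega=0$, we also have $Gh_\omega=\nu h_\omega$.

In all the models below, $W$ is uniform and the $X^t$ are independent given $W$. The response lies in $\{-1,1\}$, with $E(Y\mid X,W)=f(X)$. We construct a null model and alternatives indexed by $(s,\omega)$, where $2\le s\le p$.

*Case 1: $v_{2k}\le2/n$.* Draw every $X^t$ from $G(W^t,\cdot)$. Take $f=0$ under the null and $f=h_\omega(x^s)$ under the alternative.

The validation law is the same in all these models. One primary observation has likelihood ratio $1+\nu Yh_\omega(W^s)$ with respect to the null. Set $\Gamma=n\nu^2c^2\rho^2$.

*Case 2: $v_{2k}>2/n$.* Now $2k$ is corrected, so $\rho<2^r\sigma$ and $v_{2k}\le2\sigma^2/m$. Choose a resolution $J\in[1/\sigma,2/\sigma)$. Let $\chi$ equal $-1$ on the left half and $1$ on the right half of every cell of resolution $J$.

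Put $\beta=0$ under the null and $\beta=16Jh_\omega$ under the alternative. For small $c$, $\|\beta\|_\infty\le1$. Draw $X^t$ from $G(W^t,\cdot)$ for $t\ge2$. Let $X^1=W^1$ with probability $1/2$. Otherwise draw $X^1$ from the density

$$J\{1-\nu\beta(W^s)\chi(x)\}$$

on the cell of resolution $J$ that contains $W^1$. Take $f=(x^1-\frac12)/2$ under the null, and add $h_\omega(x^s)$ under the alternative.

The change in the law of $X^1$ shifts $E(Y\mid W)$ by $-\nu\beta(W^s)/(16J)=-\nu h_\omega(W^s)$. This exactly cancels the contribution of the added component. Since $Y$ is binary, the primary law is the same in all these models. One validation observation has likelihood ratio

$$1-\nu\beta(W^s)\chi(X^1)1\{X^1\ne W^1\}.$$

Set $\Gamma=128mJ^2\nu^2c^2\rho^2$.

In both cases (26) gives, for small $c$,

$$\Gamma\le D(k)/32.\tag{28}$$

This also holds in Case 2 when $m=0$, since then $\Gamma=0$.

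**Step 2: verification of the assumptions.** For small $c$ and large $K_0$, Assumptions 1–3 hold, $|f|\le1/2$, and every nonzero component has norm at least $c\rho$. It remains to check (10).

Every $X^t$ is uniform. For $g\in\mathcal H_S$, project $E\{g(X)\mid W\}$ onto the additive functions of $(W^t)_{t\in S}$. The constant term is $g_0$. In Case 1 the components are $Gg_t$. In Case 2, with $g_1=0$ if $1\notin S$, they are

$$\tfrac12(I+P_J)g_1\quad(t=1),\qquad G\big(g_s-\tfrac12\langle g_1,\chi\rangle\beta\big)\quad(t=s),\qquad Gg_t\quad\text{otherwise}.$$

Here we used $\int\beta=0$ and $G\beta=\nu\beta$.

In Case 2 with $s\in S$, let $\tilde g=g-\frac12\langle g_1,\chi\rangle\beta(x^s)$. Otherwise let $\tilde g=g$. Then $\|\tilde g-g\|\le\|g\|/2$. The operator $(I+P_J)/2$ commutes with $P_j$ and has eigenvalues at least $1/2$. Together with (27), this gives $\|A_{S,j}g\|\ge\frac12\nu_j\|\Pi_j\tilde g\|$.

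By (14) with $\zeta=1/4$, whenever $\nu_j>0$,

$$\tfrac12\|g\|\le\|\Pi_j\tilde g\|+\|g-\Pi_jg\|\le2\nu_j^{-1}\|A_{S,j}g\|+\tfrac14\|g\|+Cj^{-r}\|g\|_H .$$

This proves Assumption 4 for $K\ge K_0$.

**Step 3: testing.** Let $L_{s,\omega}$ be the likelihood ratio of all the data, and let $\bar L$ be its average over $(s,\omega)$. Write $P_0,E_0$ for probability and expectation under the null. The likelihood ratios above give $E_0L_{s,\omega}L_{s',\omega'}=1$ for $s\ne s'$. Since $\langle h_\omega,h_{\omega'}\rangle=c^2\rho^2\omega^T\omega'/k$ and $1+x\le e^x$, they also give

$$E_0L_{s,\omega}L_{s,\omega'}\le\exp(\Gamma\omega^T\omega'/k).\tag{29}$$

Averaging, we obtain

$$E_0\bar L^2\le1+\frac{\cosh^k(\Gamma/k)}{p-1}\le1+\frac{\exp[\min\{\Gamma,\Gamma^2/(2k)\}]}{p-1}\le1+\frac{e^{\ell/2}}{p-1}.$$

The last step uses (28), with the first term of the minimum when $k\le\ell$ and the second when $k>\ell$.

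Suppose that a selector has error probability at most $\alpha$ in all these models. Let $\Omega$ be the event that it differs from the null support. Then $P_0(\Omega)\le\alpha$ and $E_0(\bar L1_\Omega)\ge1-\alpha$. By the Cauchy–Schwarz inequality,

$$\frac{49}{64}\le(1-\alpha)^2\le\alpha E_0\bar L^2\le\alpha+\frac{\sqrt{\alpha p}}{p-1}\le\frac58,$$

a contradiction. ∎

### 8.4. Proof of Theorem 3.3

**Upper bound.** Run the first stage with $k+\ell$ in place of $D(k)$. Steps 1–3 of Section 8.2 and (22) remain valid, with $\delta$ in place of $\rho$. Since $p_0\le K$, we now have $e_1\le Ck^{-r}$.

On $\mathcal E$, (20) and (22) give $\|\tilde f_S-f\|\le C\delta$ for all $S\supseteq S_0$. This remains true if no resolution is accepted, because (20) then bounds $\delta$ from below.

Choose $\hat U$ to minimize $\max_{S\supseteq U}\|\tilde f_U-\tilde f_S\|$ over $|U|\le p_0$, and set $\hat f=\tilde f_{\hat U}$. The criterion is at most $2C\delta$ at $U=S_0$. Comparing $\hat f$ with $\tilde f_{\hat U\cup S_0}$ gives $\|\hat f-f\|\le3C\delta$.

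**Lower bound.** Repeat Steps 1 and 2 of Section 8.3 with the same replacement, so that $\Gamma\le(k+\ell)/32$. Let $f^0$ be the null function. Suppose that $\|\hat f-f\|<c\delta/2$ with probability at least $1-\alpha$ in every model constructed there.

If $k\le\ell$, then $\Gamma\le\ell/2$. Step 3, applied to $\Omega=\{\|\hat f-f^0\|\ge c\delta/2\}$, gives a contradiction.

If $k>\ell$, then $\Gamma\le k/16$. Fix $s=2$, and let $\Omega_\omega=\{\|\hat f-f^0-h_\omega\|<c\delta/2\}$. On this event, the unit vector $u$ along $\hat f-f^0$ satisfies $\langle u,h_\omega\rangle\ge\sqrt3\,c\delta/2$. By Hoeffding's inequality, a fixed unit vector does so for at most a fraction $e^{-3k/8}$ of the sign vectors $\omega$.

By (29) and the Cauchy–Schwarz inequality, $(1-\alpha)^2\le e^{k/16}P_0(\Omega_\omega)$. Averaging over $\omega$ gives $49/64\le e^{-5k/16}<0.74$, again a contradiction. Renaming $c/2$ as $c$ completes the proof. ∎
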